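# Linearization of Adversarial Training for Wide DNNs: All Training Times and a Sharp Attack Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) of a deep neural network (DNN) can lose robustness when it runs for too long. Fu and Wang explained this by proving that a wide DNN in AT follows a linearized DNN, which eventually *degenerates* to the result of standard training. Their theorem covers a bounded time interval and a bounded attack. It takes the layer sizes to infinity one at a time, gives no rate, and assumes bounds on the training trajectory. We remove all of these restrictions.

For squared loss and a nonsingular kernel, let $m$ be the smallest of the input dimension $d$ and the hidden widths, and let the attack amplify residuals by a factor of at most $A$. We prove that the linearization error is at most of order $A/\sqrt m$, up to the square root of a logarithm, **uniformly over all training times and all attack schedules**. For $m=d$, this rate is optimal in parameter norm up to the same factor, and the linearized predictions can fail once $A$ is a small multiple of $\sqrt d$. We also linearize the original norm-constrained minimax AT. With Euclidean radius $\rho$, it degenerates within time $O(1/\rho)$, but its parameters leave the degenerate solution by time $O(\sqrt d/\rho^2)$.

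## 1 Introduction

Adversarial training (AT) fits a network to perturbed inputs chosen by an attacker (Madry et al., 2018). Its robust test accuracy often peaks early and then declines, which is known as *robust overfitting* (Rice et al., 2020).

Fu and Wang (2024) studied this effect through the neural tangent kernel (NTK). They modelled the attack by an unconstrained gradient flow. Their main result, their Theorem 2, says that a wide DNN trained against this attack is close to a linearized DNN. They then argued that the linearized DNN has the same long-time limit as in standard training, and called this *AT degeneration*.

Their theorem does not by itself give degeneration of the network. It holds on a fixed interval $[0,T]$, whereas degeneration concerns $t\to\infty$. Its perturbations have bounded Euclidean norm while the inputs have norm of order $\sqrt d\to\infty$. It is an iterated limit, and it assumes that three integrals along the unknown trajectory stay bounded. This leads to the question: *For how long, and against how strong an attack, does a finite DNN in AT follow its linearization?*

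There are two obstacles. First, the attack depends on the weights and travels a growing distance. We therefore control the input and parameter Jacobians on a whole ball, by propagating Gaussian widths through the layers. Second, an attack schedule can weight the samples very unevenly and can change these weights over time. We show that the length of the training path is bounded independently of the weights, and that this bound survives perturbation.

We make three contributions.

1. We prove a finite-width linearization theorem with no assumption on the trajectory (Theorem 2). For squared loss it holds for all times and for attacks that grow with the network (Theorem 3). This yields AT degeneration for the actual network.
2. We prove matching lower bounds (Theorem 4). For hidden widths comparable to and at least $d$, the range $A=o(\sqrt d)$ cannot be enlarged.
3. We linearize norm-constrained AT, which Fu and Wang had to replace by a surrogate. For Euclidean balls we determine how long this linearization lasts in parameter norm, up to a logarithmic factor (Theorem 5).

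## 2 Related Works

**Robust overfitting.** To our knowledge, the theorem of Fu and Wang (2024) is still the strongest equivalence between the AT trajectories of a deep network and of its linearization. Zhang and Li (2023) study overfitting of AT in kernel regression. Ribeiro et al. (2023) show that small-radius AT of overparameterized linear regression gives the minimum-norm interpolant, and Ribeiro et al. (2025) treat perturbations in a kernel feature space. Sabelli (2026) derives exact high-dimensional AT dynamics for single-index models. Hou (2026) bounds the adversarial risk of NTK networks after standard training in fixed dimension.

**Neural tangent kernel (NTK).** The NTK is due to Jacot et al. (2018). Finite-width linearization of standard training was developed by Lee et al. (2019), Arora et al. (2019) and Liu et al. (2020). Plenk et al. (2026) extend time-uniform bounds to classification losses. In these works the training inputs do not move. Gao et al. (2019) and Zhang et al. (2020) prove that AT reaches a small training loss, without identifying its trajectory. Our proof of Theorem 5 borrows the use of approximate convexity from Gao et al.

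**Local linearity of random networks.** Bubeck et al. (2021) and Bartlett et al. (2021) explain adversarial examples by the near-linearity of a random network around an input. Montanari and Wu (2022) analyze a gradient attack at arbitrary widths, and Wang et al. (2022) treat lazily trained two-layer networks. Theorem 1(b) is an estimate in this tradition, joint in the input and the parameters. Using contraction layer by layer goes back to complexity bounds such as those of Bartlett and Mendelson (2002).

**Products of projections.** Güntürk and Thao (2019) prove that relaxed projections onto finitely many subspaces of a Euclidean space, applied in any order, produce paths of uniformly bounded length. Lemma A.2 is a continuous-time form of their result with a forcing term. We include a direct proof.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of vectors, including parameter vectors, and for the operator norm of matrices. The symbol $\odot$ is the entrywise product. The training set consists of $(x_i,y_i)\in\mathbb R^d\times\mathbb R^c$ for $1\le i\le M$. The network is $f(\theta,x)$, and $f_0=f(\theta_0,\cdot)$. Its joint Jacobian is $\partial f=(\partial_\theta f,\partial_xf)$. The gradient of the loss in its first argument is $\nabla\mathcal L$. Squared loss means $\mathcal L(v,y)=\frac12\|v-y\|^2$.

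**Adversarial training (AT).** Given a compact set $U\ni0$ of allowed perturbations, AT minimizes

$$\mathcal R(\theta)=\sum_{i=1}^M\max_{u\in U}\mathcal L\big(f(\theta,x_i+u),y_i\big).\tag{1}$$

**Neural tangent kernel (NTK).** The empirical NTK and the adversarial regularization kernel (ARK) of Fu and Wang are

$$\hat\Theta_\theta(x,x')=\partial_\theta f_0(x)\,\partial_\theta f_0(x')^T,\qquad \hat\Theta_x(x,x')=\partial_xf_0(x)\,\partial_xf_0(x')^T.$$

The linearized DNN is $f^{\rm lin}(\theta,x)=f_0(x)+\partial_\theta f_0(x)(\theta-\theta_0)$. Put $\Phi_i=\partial_\theta f_0(x_i)$ and $J_i=\partial_xf_0(x_i)$. Let $\Phi$ stack the $\Phi_i$, and let $r(0)$ stack the residuals $f_0(x_i)-y_i$. If $\Phi\Phi^T$ is invertible, standard training of $f^{\rm lin}$ with squared loss converges to

$$\theta^*=\theta_0-\Phi^T(\Phi\Phi^T)^{-1}r(0).\tag{2}$$

## 4 Adversarial Training of Finite-Width DNNs

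We use the network of Fu and Wang. With $n_0=d$, $n_{L+1}=c$, $L\ge1$ and $x^{(0)}=x$, it is

$$h^{(l)}=\frac{W^{(l)}x^{(l-1)}}{\sqrt{n_{l-1}}}+b^{(l)},\qquad x^{(l)}=\phi(h^{(l)}),\qquad f=h^{(L+1)}.$$

All parameters are trained. Initially they are independent, with weights $\mathcal N(0,\sigma_W^2)$ and biases $\mathcal N(0,\sigma_b^2)$, where $\sigma_W,\sigma_b>0$. The layer sizes enter our bounds through

$$m=\min_{0\le l\le L}n_l,\qquad \Lambda=\max_{0\le k\le l\le L}\frac{n_l}{n_k},\qquad \varepsilon(R)=\frac R{\sqrt m}\sqrt{1+\log\Lambda+\log_+\frac m{R^2}}.\tag{3}$$

If the layer sizes are non-increasing, then $\Lambda=1$. If $\Lambda$ is bounded, then $\varepsilon(R)\to0$ exactly when $R=o(\sqrt m)$.

### 4.1 Adversarial Training Dynamics

Fix a search time $S>0$ and attack learning rates $\eta_i(t)$. At training time $t$, the perturbation of sample $i$ is $u_i=u(S)$, where $u(0)=0$ and

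$$\partial_su=\eta_i(t)\,\partial_xf(\theta_t,x_i+u)^T\,\nabla\mathcal L\big(f(\theta_t,x_i+u),y_i\big).\tag{4}$$

The parameters follow

$$\partial_t\theta_t=-\sum_{i=1}^M\partial_\theta f(\theta_t,x_i+u_i)^T\,\nabla\mathcal L\big(f(\theta_t,x_i+u_i),y_i\big).\tag{5}$$

The linearized trajectory $\theta^{\rm lin}_t$ also starts at $\theta_0$. It solves (4)–(5) with $f(\theta,x_i+u)$ replaced by $f_0(x_i)+\Phi_i(\theta-\theta_0)+J_iu$. These are the two dynamics of Fu and Wang (2024, Section 4.2).

**Assumption 1.** The activation $\phi$ is differentiable and non-constant, and $\phi,\phi'$ are $K$-Lipschitz. Training and test inputs are independent of $\theta_0$ and have norm at most $B\sqrt d$. The labels have norm at most $B$.

**Assumption 2.** Each $\eta_i$ is continuous.

**Assumption 3.** Each $\nabla\mathcal L(\cdot,y_i)$ is $K$-Lipschitz, and $\|\nabla\mathcal L(0,y_i)\|\le B$.

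The input bound is implicit in Fu and Wang's work, where $\|x\|^2/d$ has a limit. We fix a failure probability $\delta\in(0,1)$. The letter $C$ denotes a sufficiently large constant, which may depend on $L,c,M,\phi,K,B,\sigma_W,\sigma_b,\delta$, and on $\lambda$ in Assumption 4 below. **It never depends on $d$ or on the hidden widths.** A number $R\ge1$ is *admissible* if $C\varepsilon(R)\le1$.

### 4.2 Kernels at Finite Width

Let $q^{(0)}(x,x')=\langle x,x'\rangle/d$. For $1\le l\le L$, let $g_l$ be a centered Gaussian process with covariance $\sigma_W^2q^{(l-1)}+\sigma_b^2$, and set $q^{(l)}(x,x')=\mathbb E[\phi(g_l(x))\phi(g_l(x'))]$. Define $\Gamma^{(L+1)}=1$ and

$$\Gamma^{(l)}(x,x')=\sigma_W^2\,\mathbb E[\phi'(g_l(x))\phi'(g_l(x'))]\,\Gamma^{(l+1)}(x,x').$$

The deterministic kernels are

$$\Theta^\infty_\theta=\sum_{l=1}^{L+1}(1+q^{(l-1)})\Gamma^{(l)},\qquad\Theta_x^\infty=\sigma_W^2\Gamma^{(1)}.$$

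Write $\kappa_{ij}=\Theta^\infty_x(x_i,x_j)$ and $\kappa_i=\kappa_{ii}$. The variances of the $g_l(x_i)$ lie in a compact subset of $(0,\infty)$, and $\phi'$ is continuous and not identically zero. Hence $1/C\le\kappa_i\le C$.

**Theorem 1 (Kernels and Jacobians near initialization).** *Under Assumption 1, fix inputs $x,x'$. With probability at least $1-\delta$:*

*(a) The matrices $\hat\Theta_\theta(x,x')$ and $\hat\Theta_x(x,x')$ are within $C/\sqrt m$ of $\Theta_\theta^\infty(x,x')I_c$ and $\Theta_x^\infty(x,x')I_c$, respectively.*

*(b) For every admissible $R$ and all $\theta,u$ with $\|\theta-\theta_0\|\le R$ and $\|u\|\le R$,*

$$\|\partial f(\theta,x+u)\|\le C,\qquad\|\partial f(\theta,x+u)-\partial f(\theta_0,x)\|\le C\varepsilon(R).$$

Part (a) follows from a standard conditioning argument. Part (b) is our main tool. Both are proved in Appendix B.

### 4.3 Linearization of Adversarial Training

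Robustness depends on the predictions near a test input $x$. We therefore measure the prediction error by

$$D_R(\theta,\vartheta)=\sup_{\|u\|\le R}\|f(\theta,x+u)-f^{\rm lin}(\vartheta,x+u)\|.$$

**Theorem 2 (Smooth losses on a finite horizon).** *Suppose Assumptions 1–3 hold. Here $C$ may also depend on $T$ and on $\max_i\sup_{t\le T}|\eta_i(t)|S$. If $C\varepsilon(1)\le1$, then with probability at least $1-\delta$ both trajectories exist on $[0,T]$, and for every admissible $R$,*

$$\sup_{t\le T}\|\theta_t-\theta_t^{\rm lin}\|\le C\varepsilon(1),\qquad\sup_{t\le T}D_R(\theta_t,\theta_t^{\rm lin})\le C\varepsilon(R).$$

**Remark 1.** In the iterated limit of Fu and Wang, $n_0$ tends to infinity first and $n_L$ last. Thus $\Lambda=1$ and $m=n_L$, and Theorem 2 implies their theorem with the rate $\sqrt{\log n_L/n_L}$. Their assumption on the trajectory is not needed. This proof also allows $\sigma_b=0$ or constant $\phi$.

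For unbounded time we use the usual nondegeneracy condition. Fu and Wang also need it for their long-time limit.

**Assumption 4.** The matrix $\Theta=(\Theta^\infty_\theta(x_i,x_j))_{i,j\le M}$ satisfies $\Theta\succeq\lambda I$ with $\lambda>0$.

For a schedule with $\eta_i\ge0$, define the *amplification factors*

$$e_i(t)=\exp\big(\kappa_i\eta_i(t)S\big),\qquad A=\sup_{i,t}e_i(t),\qquad A_-=\inf_{i,t}e_i(t).$$

Lemma C.1 shows that the attack multiplies the $i$-th residual $r_i$ by about $e_i$, using a perturbation of norm about $(e_i-1)\|r_i\|/\sqrt{\kappa_i}$.

**Theorem 3 (Linearization for all times and growing attacks).** *Take squared loss and suppose Assumptions 1 and 4 hold. With probability at least $1-\delta$, the following holds simultaneously for all continuous schedules $\eta_i\ge0$ whose $A$ is admissible.*

*Both trajectories exist for all time and converge. Their limits satisfy $f(\theta_\infty,x_i)=y_i$ and $\theta^{\rm lin}_\infty=\theta^*$. Moreover,*

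$$\sup_{t\ge0}\|\theta_t-\theta_t^{\rm lin}\|\le\int_0^\infty\|\partial_t\theta_t-\partial_t\theta_t^{\rm lin}\|\,dt\le C\varepsilon(A),$$

*and for every admissible $R$,*

$$\sup_{t\ge0}D_R(\theta_t,\theta_t^{\rm lin})\le C\big(\varepsilon(A)+\varepsilon(R)\big).$$

*The constant $C$ does not depend on the schedule or on $S$.*

Appendix C proves Theorems 2 and 3.

**Remark 2.** For bounded $\Lambda$, we have $\varepsilon(A)\to0$ exactly when

$$\sup_{i,t}\kappa_i\eta_i(t)S-\tfrac12\log m\longrightarrow-\infty.\tag{6}$$

Very unequal layers are also covered. If $\log\Lambda\le m^{o(1)}$, any budget $\kappa_i\eta_iS\le(\frac12-\gamma)\log m$ with fixed $\gamma>0$ is allowed.

### 4.4 Optimality

**Theorem 4 (Lower bounds).**

*(a) In the setting of Theorem 3, with probability at least $1-\delta$, every schedule with admissible $A$ satisfies*

$$\|\theta_\infty-\theta_\infty^{\rm lin}\|\ge\frac{A_--1}{C\sqrt d}.$$

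*(b) Take squared loss, $L=M=c=1$, $\phi=\sin$, $\sigma_W=\sigma_b=1$ and $(x_1,y_1)=(0,1)$. There are absolute constants $\alpha_0,C>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$ and $t\in(0,\infty]$. Let $n_1=\lceil\alpha^{-6}\rceil d$, use the constant schedule with $A=\alpha\sqrt d$, and let $\|x\|=\sqrt d$. For all large $d$, with probability at least $1/2$,*

$$|f(\theta_t,x)-f^{\rm lin}(\theta_t^{\rm lin},x)|\ge\alpha^2/C.$$

See Appendix D for the proof.

**Remark 3.** Suppose the hidden widths are at least $d$, and $A_-\ge2$ is comparable to $A$. Part (a) then matches Theorem 3 up to the square root in (3), for every depth, activation and dataset covered by that theorem. Part (b) shows that condition (6) cannot be relaxed even for the prediction at a single unperturbed test input.

## 5 AT Degeneration in Finite-Width DNNs

This section uses squared loss and Assumptions 1 and 4.

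### 5.1 Degeneration under Gradient Flow Attacks

Let $\theta_\infty^{\rm std}$ be the limit of standard training of the nonlinear network from $\theta_0$.

**Corollary 1.** *On the event of Theorem 3, for all admissible $A$ and $R$,*

$$\sup_{\|u\|\le R}\|f(\theta_\infty,x+u)-f(\theta_\infty^{\rm std},x+u)\|\le C\varepsilon(A).$$

*Proof.* Standard training is the schedule $\eta_i\equiv0$. By Theorem 3, both limits lie within $C\varepsilon(A)$ of $\theta^*$. Apply the Jacobian bound of Theorem 1(b) on the segment between them. ∎

Thus the worst-case errors of the two networks near $x$ differ by at most $C\varepsilon(A)$.

**Remark 4.** The linearized residual solves $\partial_tr=-\Phi\Phi^T\hat E(t)r$, where $\hat E(t)$ is block diagonal with blocks $\exp(\eta_i(t)SJ_iJ_i^T)\succeq I$. Fu and Wang write the solution as a single matrix exponential. That step is valid when the coefficient matrices commute, for example for constant schedules, and we do not use it. For every nonnegative schedule,

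$$\partial_t\|\theta^{\rm lin}_t-\theta^*\|^2=-2r^T\hat Er\le-2\|r\|^2.$$

So the linearized DNN degenerates however strong the attack is. The failure of degeneration in Theorem 4(b) comes from the breakdown of the linearization.

### 5.2 Norm-Constrained Adversarial Training

We now return to (1). A *minimax AT trajectory* is an absolutely continuous curve starting at $\theta_0$ such that, for almost every $t$,

$$-\partial_t\theta_t\in\sum_i\operatorname{conv}\Big\{\partial_\theta f(\theta_t,x_i+u)^T\big(f(\theta_t,x_i+u)-y_i\big):u\text{ attains the $i$-th maximum in (1)}\Big\}.\tag{7}$$

This is the subgradient flow of $\mathcal R$. Its right side is upper semicontinuous with nonempty compact convex values, so solutions exist and continue while bounded (Aubin and Cellina, 1984). Define

$$\mu_i=\max_{u\in U}\|f_0(x_i+u)-f_0(x_i)\|,\qquad\mathcal R^{\rm lin}(\theta)=\frac12\sum_i\big(\|f^{\rm lin}(\theta,x_i)-y_i\|+\mu_i\big)^2.$$

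The function $\mathcal R^{\rm lin}$ is convex. Let $\vartheta_t$ be its unique subgradient flow from $\theta_0$.

**Theorem 5 (Linearization of minimax AT).** *Let $U\ni0$ be a fixed compact subset of the Euclidean ball of admissible radius $\rho$. With probability at least $1-\delta$, every minimax AT trajectory on an interval $[0,t]$ satisfies the following.*

*(a) If $C\rho\,\varepsilon(\rho)\,t\le1$, then*

$$\|\theta_t-\vartheta_t\|\le C\sqrt{\rho\,\varepsilon(\rho)\,t},\qquad D_\rho(\theta_t,\vartheta_t)\le C\sqrt{\rho\,\varepsilon(\rho)\,t}+C\varepsilon(\rho).$$

*(b) If $U$ is the $\ell_2$ ball of radius $\rho$ or the $\ell_\infty$ ball of radius $\rho/\sqrt d$, then $\vartheta_t=\theta^*$ whenever $t\ge C/\rho$.*

*(c) If $U$ is the $\ell_2$ ball of radius $\rho$, then*

$$\sup_{s\le t}\|\theta_s-\vartheta_s\|\ge\min\Big\{1,\frac{\rho^2t}{C\sqrt d}\Big\}.$$

Appendix E contains the proof.

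**Remark 5.** Suppose $m=d$ and $\Lambda$ is bounded. The theorem then covers $\ell_2$ radii up to $o(\sqrt d)$ and $\ell_\infty$ radii up to $o(1)$. At time $C/\rho$ the network is within $C\sqrt{\varepsilon(\rho)}$ of the standard solution $\theta^*$. For the $\ell_2$ ball, it stays close until time $\sqrt d/\rho^2$, up to the square root in (3), and then moves away. So no time-uniform parameter bound is possible for minimax AT, in contrast to Theorem 3.

## 6 Conclusions

A finite DNN trained with squared loss against gradient flow attacks follows its linearization for all time. When the input is the narrowest layer and the layer sizes are comparable, this holds up to the sharp attack budget $\frac12\log d$. Below that threshold, AT degeneration is a property of the network itself. Norm-constrained AT also degenerates, but for Euclidean balls its parameters later leave the degenerate solution.

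As in Fu and Wang's work, the activation is smooth, and the depth and sample size are fixed. Our constants grow quickly with $M$. We do not claim that the rate is optimal for a single prediction, or when a hidden layer is much narrower than the input.

## Appendix A. Preliminaries

### A.1 Notations and Standard Facts

The symbol $O(a)$ denotes a quantity of norm at most $Ca$. We write $O_p(a)$ if, for each $\delta$, such a bound holds with probability at least $1-\delta$. We divide $\delta$ among finitely many events without comment.

The function $\varepsilon$ is increasing and satisfies $\varepsilon(R)\ge R/\sqrt m$. For $k\ge1$ and $0<s\le1$,

$$\varepsilon(kR)\le k\,\varepsilon(R),\qquad\varepsilon(sR)\le s\sqrt{1+2\log(1/s)}\;\varepsilon(R)\le\sqrt{2s}\,\varepsilon(R).\tag{A.1}$$

For a bounded set $V\subset\mathbb R^n$ and a standard Gaussian vector $g$, define the normalized width and radius

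$$w(V)=\frac1{\sqrt n}\mathbb E_g\sup_{v\in V}\langle g,v\rangle,\qquad\operatorname{rad}(V)=\frac1{\sqrt n}\sup_{v\in V}\|v\|.$$

The width is subadditive under sums of sets, and $w(V)\le\sup_{v\in V}\|v\|$. We use four published facts.

**(F1) Sudakov–Fernique inequality** (Adler and Taylor, 2007). If bounded separable Gaussian processes $X,Y$ have equal means and $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. In particular, a $K$-Lipschitz map $\mathbb R^n\to\mathbb R^n$ increases $w$ by a factor of at most $K$.

**(F2) Gaussian concentration.** An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $at$ with probability at most $e^{-t^2/2}$.

**(F3) Two-sided Chevet inequality** (Vershynin, 2018, Section 11.2). If $G$ is a $c\times n$ standard Gaussian matrix, then with an absolute constant $C$,

$$\mathbb E\sup_{\|e\|=1}\Big|\sup_{v\in V}\frac{\langle e,Gv\rangle}{\sqrt n}-w(V)\Big|\le C\sqrt c\,\operatorname{rad}(V).$$

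**(F4) Rademacher contraction** (Ledoux and Talagrand, 1991). If $s_j$ are independent random signs and $\psi_j$ are 1-Lipschitz with $\psi_j(0)=0$, then $\mathbb E\sup_{v\in V}|\sum_js_j\psi_j(v_j)|\le2\,\mathbb E\sup_{v\in V}|\sum_js_jv_j|$.

### A.2 Technical Lemmas

**Lemma A.1.** *Let $V\subset\mathbb R^n$ have $\operatorname{rad}(V)\le a$. Let $G$ be an $n'\times n$ standard Gaussian matrix and put $Y=GV/\sqrt n$. For $t\ge0$ and $\nu\ge1$, each of the following holds with probability at least $1-e^{-t^2/2}$:*

$$w(Y)\le w(V)+ta,\tag{A.2}$$

$$\sup_{y\in Y}\operatorname{dist}\Big(y,\big[-2a\sqrt{\log\nu},\,2a\sqrt{\log\nu}\big]^{n'}\Big)\le\sqrt2\,w(V)+\big(\sqrt{2n'/\nu}+t\big)a.\tag{A.3}$$

*For $\nu=1$, the left side of (A.3) is $\sup_{y\in Y}\|y\|$.*

*Proof.* Both left sides are $a$-Lipschitz in $G$ for the Frobenius norm. By (F2), it suffices to bound their means. Given $g$, the vector $G^Tg$ is $\|g\|$ times a standard Gaussian vector. Hence $\mathbb Ew(Y)\le w(V)$.

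Put $\tau=\sqrt{2\log\nu}$. The left side of (A.3) is the supremum, over $v\in V$ and $\|z\|\le1$, of

$$\langle z,Gv\rangle/\sqrt n-\sqrt2a\tau\|z\|_1.$$

We have $\|zv^T-z'v'^T\|_F^2/n\le2\|v-v'\|^2/n+2a^2\|z-z'\|^2$. So (F1) compares this process with

$$\sqrt2\langle g,v\rangle/\sqrt n+\sqrt2a\big(\langle g',z\rangle-\tau\|z\|_1\big),$$

where $g,g'$ are independent standard Gaussian vectors. The latter has expected supremum $\sqrt2w(V)+\sqrt2a\,\mathbb E\|(|g'|-\tau)_+\|$. Finally, $\mathbb E(|g'_j|-\tau)_+^2\le e^{-\tau^2/2}=1/\nu$. ∎

**Lemma A.2 (Bounded length under arbitrary weights).** *For $N\ge1$ and $0<\lambda\le\lambda'$ there is $G=G(N,\lambda,\lambda')$ with the following property. Let $H$ be a symmetric $N\times N$ matrix with spectrum in $[\lambda,\lambda']$. Let $E(t)\succeq0$ be continuous and diagonal. If $\partial_tr=-HEr+\xi$ on $[0,T]$ with $\xi$ integrable, then*

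$$\int_0^T\|Er\|\,dt\le G\Big(\|r(0)\|+\int_0^T\|\xi\|\,dt\Big).$$

*Proof.* We use induction on $N$, the case $N=0$ being empty. By Duhamel's formula and Fubini's theorem, it suffices to treat $\xi=0$ and $r(0)\ne0$. In this proof constants depend only on $N,\lambda,\lambda'$. The function $V=(r^TH^{-1}r)^{1/2}$ satisfies $V\partial_tV=-\sum_iE_{ii}r_i^2$, so it is non-increasing.

Fix $\gamma\in(0,1)$, to be chosen below. We divide $[0,T]$ into phases. At the start $t_0$ of a phase, put $v=\|r(t_0)\|_\infty$. At most $N-1$ of the numbers $|r_i(t_0)|$ are below $v$. Hence one of the intervals $(\gamma^{k+1}v,\gamma^kv)$, $0\le k<N$, contains none of them. For this $k$, set

$$b=\gamma^kv,\qquad I=\{i:|r_i(t_0)|\le\gamma b\}.$$

Then $|I|<N$, and $|r_i(t_0)|\ge b$ for $i\notin I$. The phase ends at the first time $t_1$ with $\|r(t_1)-r(t_0)\|_\infty=b/2$, or at $t_1=T$ if there is none. There are finitely many phases, since $r$ is uniformly continuous and bounded away from zero on $[0,T]$.

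Write $\ell=\int_{t_0}^{t_1}\|Er\|$ and $\ell'=\int_{t_0}^{t_1}\sum_{i\notin I}E_{ii}|r_i|$. During the phase, $|r_i|\ge b/2$ for $i\notin I$. Therefore

$$\ell'\le\frac{V(t_0)^2-V(t_1)^2}b\le C\gamma^{-N}\big(V(t_0)-V(t_1)\big).$$

The coordinates in $I$ solve a system of the same form, with matrix $H_{II}$ and a forcing term whose norm has integral at most $\lambda'\ell'$. The induction hypothesis gives

$$\ell\le C_1(\gamma b+\ell'),$$

where $C_1$ does not depend on $\gamma$. Choose $\gamma$ so that $C_1\gamma\le1/(4\lambda')$.

In every phase except the last, $b/2\le\lambda'\ell$. Thus $C_1\gamma b\le\ell/2$, and so $\ell\le2C_1\ell'\le C(V(t_0)-V(t_1))$. These bounds telescope to at most $CV(0)$. The last phase also contributes at most $CV(0)$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Concentration of the Kernels

Fix a bounded number of inputs $z_a$. All quantities in this subsection are evaluated at $\theta_0$.

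**Forward pass.** Let $\psi\in\{\phi,\phi'\}$. For standard Gaussians $g,g'$ with correlation $\varrho$, consider $\mathbb E[\psi(sg)\psi(s'g')]$ with $s,s'$ bounded. It is Lipschitz in $s,s'$ because $\psi$ is Lipschitz. By Gaussian integration by parts, its derivative in $\varrho$ is $ss'\mathbb E[\psi'(sg)\psi'(s'g')]$, which is bounded. Hence it is a Lipschitz function of the covariance matrix when the variances lie in $[\sigma_b^2,C]$.

Given the earlier layers, the vectors $(h_j^{(l)}(z_a))_a$ are i.i.d. centered Gaussians with covariance $\sigma_W^2\langle x^{(l-1)}(z_a),x^{(l-1)}(z_b)\rangle/n_{l-1}+\sigma_b^2$. Chebyshev's inequality and induction on $l$ give

$$\frac1{n_l}\sum_j\psi(h_j^{(l)}(z_a))\,\psi(h_j^{(l)}(z_b))=\mathbb E[\psi(g_l(z_a))\psi(g_l(z_b))]+O_p(m^{-1/2}).\tag{B.1}$$

**Backward pass.** For $l\ge1$, let $P_a^{(l)}=\partial f/\partial h^{(l)}$ at $z_a$ and $D_a^{(l)}=\operatorname{Diag}(\phi'(h^{(l)}(z_a)))$. Put $P^{(0)}_a=\partial_xf_0(z_a)$ and $D_a^{(0)}=I$. For $0\le l\le L$, writing $W=W^{(l+1)}$,

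$$P_a^{(l)}=P_a^{(l+1)}WD_a^{(l)}/\sqrt{n_l}.$$

Let $\Pi_l$ project onto the span of the vectors $x^{(l)}(z_a)$. Let $W'$ be an independent copy of $W$, and put $\tilde W=W(I-\Pi_l)+W'\Pi_l$. The forward passes depend on $W$ only through $W\Pi_l$. Thus $\tilde W$ has the law of $W$ and is independent of all the $P_a^{(l+1)}$ and $D_a^{(l)}$.

Let $e$ be a unit vector determined by the first $l$ layers. Start from $v^{(l+1)}=We$ and set $v^{(k+1)}=W^{(k+1)}D_a^{(k)}v^{(k)}/\sqrt{n_k}$. Conditioning on earlier layers gives

$$\mathbb E\|v^{(l+1)}\|^2/n_{l+1}=\sigma_W^2,\qquad\mathbb E\|v^{(k+1)}\|^2/n_{k+1}\le\sigma_W^2K^2\,\mathbb E\|v^{(k)}\|^2/n_k.$$

Since $v^{(L+1)}=P_a^{(l+1)}We$, we obtain $P_a^{(l+1)}W\Pi_l=O_p(1)$. The same argument applies to $W'$. Consequently,

$$P_a^{(l)}=P_a^{(l+1)}\tilde WD_a^{(l)}/\sqrt{n_l}+O_p(n_l^{-1/2}),\qquad P_a^{(0)}\Pi_0=O_p(d^{-1/2}).\tag{B.2}$$

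Suppose inductively that $P_a^{(l+1)}=O_p(1)$. Chebyshev's inequality over the independent columns of $\tilde W$ gives

$$P_a^{(l)}P_b^{(l)T}=\sigma_W^2\,\frac{\operatorname{tr}(D_a^{(l)}D_b^{(l)})}{n_l}\,P_a^{(l+1)}P_b^{(l+1)T}+O_p(n_l^{-1/2}).$$

By (B.1) and downward induction, $P_a^{(l)}P_b^{(l)T}=\Gamma^{(l)}(z_a,z_b)I_c+O_p(m^{-1/2})$, where $\Gamma^{(0)}=\Theta_x^\infty$. The case $l=0$ is the ARK estimate. The NTK estimate follows from

$$\hat\Theta_\theta(z_a,z_b)=\sum_{l=1}^{L+1}\Big(1+\frac{\langle x^{(l-1)}(z_a),x^{(l-1)}(z_b)\rangle}{n_{l-1}}\Big)P_a^{(l)}P_b^{(l)T}.$$

This proves part (a).

### B.2 Uniform Stability of the Jacobian

First fix $R\ge1$ with $\varepsilon:=\varepsilon(R)\le1$, so that $R\le\sqrt m$. We prove the two bounds with failure probability at most $Ce^{-R^2/2}$, with constants independent of $\delta$.

Let offsets $\Delta\theta,u$ range over the balls of radius $R$, and let directions $\dot\theta,\dot x$ range over the unit balls. A subscript $0$ means evaluation at $(\theta_0,x)$. Other quantities are evaluated at $(\theta_0+\Delta\theta,x+u)$. The symbol $\Delta$ denotes the difference between the two evaluations. A dot denotes the derivative in direction $(\dot\theta,\dot x)$.

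We apply $w$ and $\operatorname{rad}$ to the set of values of a quantity as the offsets and directions vary. At layer $l$, these sets depend only on the first $l$ layers of $\theta_0$. Put $m_l=\min_{k\le l}n_k$. We show by induction on $0\le l\le L$ that

$$\begin{gathered}\|x_0^{(l)}\|\le C\sqrt{n_l},\qquad w(\Delta x^{(l)})\le CR,\qquad\operatorname{rad}(\Delta x^{(l)})\le CR/\sqrt{m_l},\\ w(\dot x^{(l)})\le C,\qquad\operatorname{rad}(\dot x^{(l)})\le C/\sqrt{m_l},\qquad w(\Delta\dot x^{(l)})\le C\varepsilon.\end{gathered}\tag{B.3}$$

These bounds hold for $l=0$, where $\Delta x^{(0)}=u$ and $\Delta\dot x^{(0)}=0$. At any layer they imply $\|x^{(l)}\|\le C\sqrt{n_l}$ and $\operatorname{rad}(\Delta\dot x^{(l)})\le C/\sqrt m$.

**Stage 1: the linear map.** Assume (B.3) at layer $l-1$. With $n=n_{l-1}$, and with $W,b$ the parameters of layer $l$,

$$\begin{aligned}\Delta h^{(l)}&=\frac{W_0\Delta x^{(l-1)}}{\sqrt n}+\Big[\frac{\Delta W\,x^{(l-1)}}{\sqrt n}+\Delta b\Big],\\ \dot h^{(l)}&=\frac{W_0\dot x^{(l-1)}}{\sqrt n}+\Big[\frac{\Delta W\,\dot x^{(l-1)}+\dot Wx^{(l-1)}}{\sqrt n}+\dot b\Big],\\ \Delta\dot h^{(l)}&=\frac{W_0\Delta\dot x^{(l-1)}}{\sqrt n}+\Big[\frac{\Delta W\,\dot x^{(l-1)}+\dot W\Delta x^{(l-1)}}{\sqrt n}\Big].\end{aligned}\tag{B.4}$$

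The three brackets have norms at most $CR$, $C$ and $CR/\sqrt m$, respectively.

Condition on the earlier layers. Apply Lemma A.1 to the leading terms with $t=R$ and $\nu\in\{1,\Lambda\}$. Note that $R^2\le m_{l-1}$ and $n_l/\Lambda\le m_{l-1}$. We now drop the superscript $l$. Outside an event of probability $Ce^{-R^2/2}$,

$$w(\Delta h)\le CR,\quad\operatorname{rad}(\Delta h)\le\frac{CR}{\sqrt{m_l}},\quad w(\dot h)\le C,\quad\operatorname{rad}(\dot h)\le\frac C{\sqrt{m_l}},\quad w(\Delta\dot h)\le C\varepsilon.\tag{B.5}$$

Put $\beta=C\sqrt{(1+\log\Lambda)/m}$. Let $p$ be $\Delta h$ clipped entrywise to $[-R\beta,R\beta]$. Let $q$ be $\dot h$ clipped entrywise to $[-\beta,\beta]$. On the same event, (A.3) with $\nu=\Lambda$ gives, uniformly,

$$\|\Delta h-p\|\le CR,\qquad\|\dot h-q\|\le C.\tag{B.6}$$

By (F2), we may also assume $\|h_0\|\le C(\sqrt{n_l}+R)\le C\sqrt{n_l}$.

**Stage 2: a product estimate.** Define $\psi(z)=\phi'(h_0+z)-\phi'(h_0)$. Each coordinate of $\psi$ is $K$-Lipschitz, bounded by $2K$, and zero at zero. We claim that

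$$w\big(\psi(\Delta h)\odot\dot h\big)\le C\varepsilon.\tag{B.7}$$

Use the decomposition

$$\psi(\Delta h)\odot\dot h=\psi(p)\odot q+\big(\psi(\Delta h)-\psi(p)\big)\odot q+\psi(\Delta h)\odot(\dot h-q).$$

For the first term, any two members of the family satisfy

$$\|\psi(p)\odot q-\psi(p')\odot q'\|^2\le2K^2\beta^2\big(\|\Delta h-\Delta h'\|^2+R^2\|\dot h-\dot h'\|^2\big).$$

By (F1), its width is at most $\sqrt2K\beta\,(w(\Delta h)+Rw(\dot h))\le CR\beta\le C\varepsilon$.

The second term has norm at most $CR\beta$ by (B.6). Its width is therefore at most $C\varepsilon$.

For the third term, (B.6) gives, for every $g$ and every $s\ge0$,

$$\langle g,\psi(\Delta h)\odot(\dot h-q)\rangle\le C\|g\odot\psi(\Delta h)\|\le C\big(s\|\Delta h\|+\|(|g|-s)_+\|\big).$$

Its width is thus at most $C(sR/\sqrt m+e^{-s^2/4})$. Taking $s^2=2\log(m/R^2)$ proves (B.7).

**Stage 3: the activation.** The first line of (B.3) follows from Stage 1, (F1) and the Lipschitz property of $\phi$. Next, $\|\dot x^{(l)}\|\le K\|\dot h\|$, and

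$$\dot x^{(l)}=\phi'(h_0)\odot\dot h+\psi(\Delta h)\odot\dot h,\qquad\Delta\dot x^{(l)}=\phi'(h_0)\odot\Delta\dot h+\psi(\Delta h)\odot\dot h.$$

So the second line follows from (B.5), (B.7), (F1) and $\varepsilon\le1$. This closes the induction.

**Stage 4: the output.** Use (B.4) at $l=L+1$, and (A.3) with $n'=c$, $\nu=1$ and $t=R$. This gives

$$\sup\|\dot h^{(L+1)}\|\le C,\qquad\sup\|\Delta\dot h^{(L+1)}\|\le C\varepsilon+C(\sqrt c+R)/\sqrt m\le C\varepsilon.$$

These are the two Jacobian bounds at the fixed radius $R$.

Finally, apply them at the radii $2^kR_0$, $k\ge0$, for which $\varepsilon(2^kR_0)\le1$. Choose $R_0\ge1$ so that $\sum_kC\exp(-4^kR_0^2/2)\le\delta$. Every $R\ge1$ satisfies $R\le2^kR_0\le2R_0R$ for some $k$. By (A.1), part (b) holds simultaneously for all admissible $R$. On the same event,

$$\sup_{\|u\|\le R}\|x^{(L)}(\theta_0,x+u)-x^{(L)}(\theta_0,x)\|\le CR\sqrt{n_L/m}.\tag{B.8}$$

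∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof Skeleton

We first fix an event that does not depend on the schedule. The rest of the argument is deterministic. Theorem 2 follows from Grönwall's inequality. For Theorem 3, we estimate the attack with a small *relative* error and absorb that error using Lemma A.2.

Let $P_i=\partial_{b^{(1)}}f_0(x_i)$, which is a block of $\Phi_i$. Let $\Pi$ project onto the span of the training inputs, and put $H=\Theta\otimes I_c$. For a suitable constant $C_0$, the following hold with probability at least $1-\delta$.

- **(G1)** Theorem 1(b) holds with constant $C_0$ at $x,x_1,\dots,x_M$, and so does (B.8).
- **(G2)** Up to errors $O(m^{-1/2})$, we have $\Phi\Phi^T=H$, $\;J_iJ_j^T=\kappa_{ij}I$, $\;P_iP_j^T=\sigma_W^{-2}\kappa_{ij}I$ and $J_i\Pi=0$.
- **(G3)** $1/C_0\le\|r(0)\|\le C_0$.

Appendix B gives (G1) and (G2). The upper bound in (G3) follows from the layerwise second-moment recursion. The lower bound holds because the output bias is an independent nondegenerate Gaussian. Theorem 2 uses only (G1) and the upper bound in (G3).

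If $\|\theta-\theta_0\|$ is bounded by a constant, integrating (G1) along the segment from $\theta_0$ to $\theta$ gives

$$D_R(\theta,\vartheta)\le C\big(\varepsilon(R)+\|\theta-\vartheta\|\big)\tag{C.1}$$

for admissible $R$. It therefore suffices to prove the parameter bounds.

For $\theta$ in a bounded set, $\partial_xf$ is bounded uniformly in the input, and $\nabla\mathcal L$ grows at most linearly. Thus (4) is solvable on $[0,S]$. Since $\partial f$ is locally Lipschitz, the right side of (5) is continuous in $t$ and locally Lipschitz in $\theta$. The trajectory is unique and continues while it remains bounded.

### C.2 Proof of Theorem 2

Let $Z(t,\theta)$ and $Z^{\rm lin}(t,\theta)$ be the two training vector fields. During the attack, the output $o(s)=f(\theta,x_i+u(s))$ solves

$$\partial_so=\eta_i(t)\,\partial_xf\,\partial_xf^T\,\nabla\mathcal L(o,y_i).\tag{C.2}$$

In the linearized model the matrix is $J_iJ_i^T$, and the initial value is $f^{\rm lin}(\theta,x_i)$. By Grönwall's inequality, $Z^{\rm lin}(t,\cdot)$ is globally $C$-Lipschitz and $\|Z^{\rm lin}(t,\theta_0)\|\le C$. Hence $\|\theta_t^{\rm lin}-\theta_0\|\le R_1-1$ on $[0,T]$ for some constant $R_1$.

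Fix $\theta$ with $\|\theta-\theta_0\|\le R_1$. Let $R_2\ge R_1$ be a constant, and assume $\varepsilon(1)$ is small enough that (G1) applies at radius $R_2$. While $\|u(s)\|\le R_2$, the Jacobian is bounded by $C_0$. Equations (C.2) and (4) then bound $\|o(s)\|$ and $\|u(s)\|$ by a constant that does not depend on $R_2$. Choose $R_2$ larger than that constant. The attack then never reaches radius $R_2$.

By (G1), the two versions of (C.2) have matrices and initial values that differ by $O(\varepsilon(1))$. By Grönwall's inequality, so do their final values. Another use of (G1) gives

$$\|Z(t,\theta)-Z^{\rm lin}(t,\theta)\|\le C\varepsilon(1).$$

Grönwall's inequality now yields $\|\theta_t-\theta_t^{\rm lin}\|\le C\varepsilon(1)$ for $t\le T$, until $\theta_t$ reaches distance $R_1$ from $\theta_0$. When this bound is below $1$, that distance is never reached. ∎

### C.3 The Attack with Relative Error

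From now on the loss is squared. In the rest of Appendix C and in Appendix D, $\varepsilon=\varepsilon(A)$.

**Lemma C.1.** *Fix a constant $R_1\ge1$ and let $\varepsilon$ be sufficiently small. Suppose $\|\theta-\theta_0\|\le R_1$. Put $r_i=f(\theta,x_i)-y_i$ and $v_i=f(\theta,x_i+u_i)-y_i$. Then $\|u_i\|\le CA$, and*

$$v_i=e_i\big(r_i+O(\varepsilon\|r_i\|)\big),\qquad u_i=\frac{e_i-1}{\kappa_i}\big(J_i^Tr_i+O(\varepsilon\|r_i\|)\big).$$

*The same estimates hold in the linearized model.*

*Proof.* Write $\kappa=\kappa_i$. Rescale the search time to $[0,a]$ with $a=\eta_i(t)S$, so that $e^{\kappa a}=e_i\le A$. The perturbation $u(s)$ and its residual $v(s)$ solve

$$\partial_su=\partial_xf^Tv,\qquad\partial_sv=(\kappa I+F(s))v,\qquad F(s)=\partial_xf\,\partial_xf^T-\kappa I.$$

By (G1) and (G3), $\|r_i\|\le C_1:=C_0(1+R_1)$. Put $R_2=R_1+4C_0C_1/\kappa$. Consider the maximal initial interval on which $\|u(s)\|\le R_2e^{\kappa s}$. On it, (G1), (G2) and (A.1) give

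$$\|F(s)\|\le C\varepsilon(R_2e^{\kappa s})\le C\varepsilon\cdot(e^{\kappa s}/A)^{1/2}.$$

The integral of the right side over $[0,a]$ is at most $C\varepsilon$. Grönwall's inequality, applied to $e^{-\kappa s}v(s)$, gives

$$\|e^{-\kappa s}v(s)-r_i\|\le C\varepsilon\|r_i\|\le\|r_i\|.$$

It follows that $\|u(s)\|\le2C_0C_1e^{\kappa s}/\kappa\le R_2e^{\kappa s}/2$. So the interval is all of $[0,a]$, which proves the estimate for $v_i$. Integrating $\partial_su=(J_i+O(\varepsilon))^Tv$ proves the estimate for $u_i$. In the linearized model $\partial_xf$ is replaced by $J_i$, and every step still applies. ∎

### C.4 Proof of Theorem 3

Let $E(t)=\operatorname{Diag}(e_i(t))\otimes I_c$. The spectrum of $H$ lies in $[\lambda,C]$. Let $G$ be the corresponding constant of Lemma A.2, and put $R_1=1+2(\sqrt MC_0+1)GC_0$. Let $r(t)$ stack the clean residuals of $\theta_t$.

While $\|\theta_t-\theta_0\|\le R_1$, Lemma C.1, (G1) and (G2) give

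$$\partial_t\theta_t=-\Phi^TEr+O(\varepsilon\|Er\|),\qquad\partial_tr=-HEr+\xi,\qquad\|\xi\|\le C\varepsilon\|Er\|.\tag{C.3}$$

By Lemma A.2,

$$\int_0^t\|Er\|\le GC_0+CG\varepsilon\int_0^t\|Er\|.$$

For small $\varepsilon$, this yields

$$\int_0^t\|Er\|\le2GC_0,\qquad\int_0^t\|\partial_s\theta_s\|\,ds\le R_1-1.\tag{C.4}$$

So the trajectory never reaches distance $R_1$. It is global, has finite length, and converges. Since $E\succeq I$, the residual is integrable, so its limit is zero.

The same argument proves (C.3) and (C.4) for the linearized trajectory and its residual $r^{\rm lin}$. Its displacement lies in the range of $\Phi^T$, and its limit interpolates the data. Hence its limit is $\theta^*$.

The difference $r-r^{\rm lin}$ starts at zero. It solves the equation of Lemma A.2 with a forcing term whose norm has integral at most $C\varepsilon$. Therefore

$$\int_0^\infty\|E(r-r^{\rm lin})\|\,dt\le C\varepsilon.$$

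Subtracting the two parameter equations in (C.3) gives $\int_0^\infty\|\partial_t\theta_t-\partial_t\theta_t^{\rm lin}\|\,dt\le C\varepsilon$. The prediction bound follows from (C.1). ∎

## Appendix D. Proof of Theorem 4

### D.1 Lower Bound for the Parameters

The linearized dynamics never changes $W^{(1)}(I-\Pi)$. We show that the true dynamics does. By (G1),

$$\partial_tW^{(1)}_t=-\frac1{\sqrt d}\sum_i(P_i+O(\varepsilon))^Tv_i\,(x_i+u_i)^T.$$

Define

$$Q_i=\frac1{\kappa_i}\int_0^\infty e_i(e_i-1)\,r_ir_i^T\,dt\succeq0,\qquad Q=\sum_i\operatorname{tr}Q_i.$$

These integrals are finite by (C.4). Lemma C.1 and $J_i\Pi=O(\varepsilon)$ give, with the error in Frobenius norm,

$$-\sqrt d\,(W_\infty^{(1)}-W_0^{(1)})(I-\Pi)=\sum_iP_i^TQ_iJ_i+O(\varepsilon Q).$$

By (G2),

$$\Big\|\sum_iP_i^TQ_iJ_i\Big\|_F^2=\sigma_W^{-2}\sum_{i,j}\kappa_{ij}^2\operatorname{tr}(Q_iQ_j)+O(\varepsilon Q^2).$$

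Every term of the double sum is nonnegative. Its diagonal terms total at least $Q^2/C$. For small $\varepsilon$, we conclude that $\|\theta_\infty-\theta_\infty^{\rm lin}\|\ge Q/(C\sqrt d)$.

It remains to bound $Q$ from below. Integrate the derivative of $\frac12r^TH^{-1}r$, using (C.3), (C.4) and (G3):

$$\int_0^\infty r^TEr\,dt=\tfrac12r(0)^TH^{-1}r(0)+O(\varepsilon)\ge1/C.$$

Hence $Q\ge(A_--1)/C$, which proves part (a). ∎

### D.2 Lower Bound for a Prediction

Here $m=d$, $\Lambda=\lceil\alpha^{-6}\rceil$ and $\Theta=2$. Thus $\varepsilon\le C\alpha\sqrt{\log(1/\alpha)}$ for small $\alpha$. Appendix C applies with $\delta=1/8$ and absolute constants. In this subsection, $o(1)$ refers to $d\to\infty$ with $\alpha$ fixed.

Write $r_t,v_t,u_t$ for the clean residual, the adversarial residual and the perturbation. Lemma C.1 and (C.3) give, for small $\alpha$ and large $d$,

$$\partial_tr_t=-(2+O(\varepsilon))Ar_t,\qquad v_t=(1+O(\varepsilon))Ar_t,\qquad\frac{\alpha\sqrt d\,|r_t|}C\le\|u_t\|\le\sqrt d.\tag{D.1}$$

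In particular, $v_t$ has constant sign and $\int_0^\infty|v_t|\,dt\le C$. Both trajectories are within $Ce^{-At}$ of their limits. It therefore suffices to treat $t=\infty$.

**Stage 1: the kernel at perturbed inputs.** Put $n=n_1$. Let $a_j$ be the initial output weights, and let $h_j(z)=\langle\omega_j,z\rangle/\sqrt d+b_j$ be the initial pre-activations. For $z\in\{0,x\}$,

$$\hat\Theta_\theta(z,u)=1+\frac1n\sum_jF_j(u)+\frac{\langle z,u\rangle}d\cdot\frac1n\sum_ja_j^2\cos h_j(z)\cos h_j(u),$$

where $F_j(u)=\sin h_j(z)\sin h_j(u)+a_j^2\cos h_j(z)\cos h_j(u)$. The $F_j$ are i.i.d., with

$$\mathbb EF_j(u)=\mathbb E\cos\big(h_j(z)-h_j(u)\big)=e^{-\|z-u\|^2/(2d)}.$$

Each $F_j(u)-F_j(0)$ is a $(1+a_j^2)$-Lipschitz function of $\langle\omega_j,u\rangle/\sqrt d$ that vanishes at zero. Symmetrization and (F4) give

$$\mathbb E\sup_{\|u\|\le\sqrt d}\Big|\frac1n\sum_jF_j(u)-\mathbb EF_1(u)\Big|\le\frac C{\sqrt n}+\frac Cn\,\mathbb E\Big\|\sum_js_j(1+a_j^2)\omega_j\Big\|\le C\sqrt{\frac dn}\le C\alpha^3.$$

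For $\|\theta-\theta_0\|\le C$ and $\|u\|\le\sqrt d$, the pre-activation vector at $u$ moves by $O(1)$. Hence

$$\|\partial_\theta f(\theta,u)-\partial_\theta f_0(u)\|\le C(1+\max_j|a_j|)/\sqrt n,$$

which is $o(1)$ with probability tending to one. Put $\chi_t=e^{-\|u_t\|^2/(2d)}$. By Markov's inequality, outside a further event of probability $1/8+o(1)$, uniformly in $t$ and $z\in\{0,x\}$,

$$\partial_\theta f(\theta_t,z)\,\partial_\theta f(\theta_t,u_t)^T=1+e^{-\|z\|^2/(2d)}\chi_t+O\Big(\alpha^3+\frac{|\langle z,u_t\rangle|}d\Big)+o(1).\tag{D.2}$$

**Stage 2: the overlap with the test input.** For an orthogonal matrix $\mathsf O$, replacing $W_0^{(1)}$ by $W_0^{(1)}\mathsf O$ preserves the initial law. Since $x_1=0$, it replaces $u_t$ by $\mathsf O^Tu_t$ and leaves $v_t$ unchanged.

Let $\mathcal E$ be the event that the trajectory is global and $\int\|u_t\||v_t|\,dt\le C\sqrt d$. It is invariant under these rotations and contains the event of Appendix C. Averaging over a uniformly random $\mathsf O$ gives

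$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_0^\infty\frac{|\langle x,u_t\rangle|}d|v_t|\,dt\Big]\le\frac C{\sqrt d}.$$

So the overlap term in (D.2), integrated against $|v_t|$, is $o(1)$ outside an event of probability $o(1)$.

**Stage 3: comparison of the limits.** Put $I_0=\int_0^\infty v_t\,dt$ and $I_1=\int_0^\infty\chi_tv_t\,dt$. Write $\approx$ for equality up to $O(\alpha^3)+o(1)$. Integrating the evolution of $f(\theta_t,z)$ with (D.2), at $z=0$ and at $z=x$, gives

$$r_0\approx I_0+I_1,\qquad f(\theta_\infty,x)-f_0(x)\approx-I_0-e^{-1/2}I_1.$$

By (2) and Stage 1 at $u=0$,

$$f^{\rm lin}(\theta^*,x)-f_0(x)=-r_0\frac{\hat\Theta_\theta(x,0)}{\hat\Theta_\theta(0,0)}\approx-\frac{1+e^{-1/2}}2\,r_0.$$

Subtracting, we obtain

$$f(\theta_\infty,x)-f^{\rm lin}(\theta^*,x)\approx-\frac{1-e^{-1/2}}2(I_0-I_1).$$

We have $1-\chi_t\ge\|u_t\|^2/(4d)$, and $v_t$ has constant sign. By (D.1) and (G3),

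$$|I_0-I_1|=\int_0^\infty(1-\chi_t)|v_t|\,dt\ge\frac{\alpha^2}C\int_0^\infty r_t^2\,|\partial_tr_t|\,dt=\frac{\alpha^2|r_0|^3}{3C}\ge\frac{\alpha^2}{C'}.$$

For small $\alpha$ and large $d$, this dominates the error $O(\alpha^3)+o(1)$. The total failure probability is at most $1/4+o(1)$. ∎

## Appendix E. Proof of Theorem 5

Let $\varepsilon=\varepsilon(\rho)$, and work on (G1)–(G3). In this appendix, $r_i(\theta)=f^{\rm lin}(\theta,x_i)-y_i$.

The point $\theta^*$ minimizes $\mathcal R^{\rm lin}$. By convexity, $\|\vartheta_t-\theta^*\|\le\|\theta_0-\theta^*\|\le C$. Fix a ball $\mathcal B$ of constant radius around $\theta_0$ that contains the unit neighborhood of the curve $\vartheta$.

### E.1 Approximation of the Robust Loss

For a unit vector $e\in\mathbb R^c$, put

$$s_i(e)=\max_{u\in U}\langle e,f_0(x_i+u)-f_0(x_i)\rangle.$$

Condition on the hidden layers and apply (F3) to the set of last-layer increments $x^{(L)}(x_i+u)-x^{(L)}(x_i)$, $u\in U$. By (B.8) and Markov's inequality, outside a further event of small probability, $s_i(e)$ is within $C\rho/\sqrt m$ of a number that does not depend on $e$. Since $\mu_i=\max_es_i(e)$, we get $s_i(e)=\mu_i+O(\varepsilon)$ for all unit $e$.

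For $\theta\in\mathcal B$ and $u\in U$, (G1) gives

$$f(\theta,x_i+u)-y_i=r_i(\theta)+f_0(x_i+u)-f_0(x_i)+O(\varepsilon).$$

Therefore

$$\max_{u\in U}\|f(\theta,x_i+u)-y_i\|=\max_{\|e\|=1}\big(\langle e,r_i(\theta)\rangle+s_i(e)\big)+O(\varepsilon)=\|r_i(\theta)\|+\mu_i+O(\varepsilon).\tag{E.1}$$

These quantities are at most $C\rho$. Hence $|\mathcal R-\mathcal R^{\rm lin}|\le C\rho\varepsilon$ on $\mathcal B$.

### E.2 Proof of Part (a)

Let $\theta,\theta'\in\mathcal B$. Let $u$ attain the $i$-th maximum at $\theta$, and put $v=f(\theta,x_i+u)-y_i$. By convexity of the squared norm and (G1),

$$\tfrac12\|f(\theta',x_i+u)-y_i\|^2\ge\tfrac12\|v\|^2+\langle v,\partial_\theta f(\theta,x_i+u)(\theta'-\theta)\rangle-C\rho\varepsilon.$$

The left side is at most the $i$-th term of $\mathcal R(\theta')$. Take convex combinations over $u$, sum over $i$, and replace $\mathcal R$ by $\mathcal R^{\rm lin}$. While $\theta_t\in\mathcal B$, this gives

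$$\langle\partial_t\theta_t,\theta_t-\vartheta_t\rangle\le\mathcal R^{\rm lin}(\vartheta_t)-\mathcal R^{\rm lin}(\theta_t)+C\rho\varepsilon.$$

Convexity of $\mathcal R^{\rm lin}$ gives

$$\langle\partial_t\vartheta_t,\vartheta_t-\theta_t\rangle\le\mathcal R^{\rm lin}(\theta_t)-\mathcal R^{\rm lin}(\vartheta_t).$$

Adding and integrating yields $\|\theta_t-\vartheta_t\|^2\le C\rho\varepsilon t$. While this bound is below $1$, the trajectory cannot leave $\mathcal B$. The prediction bound follows from (C.1). ∎

### E.3 Proof of Part (b)

By (G1), $\mu_i=\max_{u\in U}\|J_iu\|+O(\rho\varepsilon)$. For the $\ell_2$ ball, (G2) gives

$$\mu_i=\rho\big(\sqrt{\kappa_i}+O(\varepsilon)\big).\tag{E.2}$$

For the $\ell_\infty$ ball, fix a unit vector $e$. By (B.2), $J_i^Te=\sigma_W\|P_i^Te\|\,g/\sqrt d+O_p(d^{-1/2})$, where $g$ is a standard Gaussian vector. Thus

$$\max_{u\in U}\|J_iu\|\ge\frac\rho{\sqrt d}\|J_i^Te\|_1=\rho\big(\sqrt{2\kappa_i/\pi}+O_p(m^{-1/2})\big).$$

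In both cases, $\mu_i\ge\rho/C$ with the required probability.

The vector $z_t=\vartheta_t-\theta^*$ lies in the range of $\Phi^T$. Its residual vector is $\Phi z_t$, and $\|\Phi z_t\|\ge\sqrt{\lambda/2}\,\|z_t\|$ by (G2). Hence

$$\tfrac12\partial_t\|z_t\|^2\le\mathcal R^{\rm lin}(\theta^*)-\mathcal R^{\rm lin}(\vartheta_t)\le-\sum_i\mu_i\|r_i(\vartheta_t)\|\le-\frac\rho C\|z_t\|.$$

So $z_t$ reaches zero by time $C/\rho$ and stays there. ∎

### E.4 Proof of Part (c)

Put $Z=\sum_jP_j^TJ_j(I-\Pi)\in\mathbb R^{n_1\times d}$, so that $\|Z\|_F\le C$. We regard $Z$ as a parameter direction supported on $W^{(1)}$. Since $Zx_i=0$ for every $i$, we have $\langle\vartheta_t-\theta_0,Z\rangle=0$. We show that the true trajectory drifts along $-Z$.

Let $\theta\in\mathcal B$, and let $u$ attain the $i$-th maximum. Put $v=f(\theta,x_i+u)-y_i$ and $\zeta=J_iu$. By (G1), $v=r_i(\theta)+\zeta+O(\rho\varepsilon)$. By (E.1) and (E.2),

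$$\|v\|-\|r_i(\theta)\|=\sqrt{\kappa_i}\,\rho+O(\rho\varepsilon).$$

Since $\|v\|\le C\rho$, it follows that

$$\|\zeta\|\ge\sqrt{\kappa_i}\,\rho-C\rho\varepsilon,\qquad\langle v,\zeta\rangle\ge\|v\|\big(\|v\|-\|r_i(\theta)\|\big)-C\rho^2\varepsilon\ge\kappa_i\rho^2/2.$$

The first inequality, $\|u\|\le\rho$ and (G2) give

$$\|u-J_i^T\zeta/\kappa_i\|^2=\|u\|^2-\|\zeta\|^2/\kappa_i+O(\rho^2\varepsilon)\le C\rho^2\varepsilon.$$

Consequently, $J_j(I-\Pi)u=(\kappa_{ij}/\kappa_i)\zeta+O(\rho\sqrt\varepsilon)$ for every $j$. For small $\varepsilon$,

$$\begin{aligned}\big\langle\partial_\theta f(\theta,x_i+u)^Tv,\,Z\big\rangle&=\frac{v^T(P_i+O(\varepsilon))Zu}{\sqrt d}\\&=\frac1{\sqrt d}\Big(\frac{\sum_j\kappa_{ij}^2}{\sigma_W^2\kappa_i}\langle v,\zeta\rangle+O(\rho^2\sqrt\varepsilon)\Big)\ge\frac{\rho^2}{C\sqrt d}.\end{aligned}$$

This holds for every maximizer, and hence for the convex combinations in (7).

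If $\sup_{s\le t}\|\theta_s-\vartheta_s\|\ge1$, there is nothing to prove. Otherwise $\theta_s\in\mathcal B$ on $[0,t]$, and integration gives

$$\langle\theta_t-\vartheta_t,Z\rangle\le-\frac{\rho^2t}{C\sqrt d}.$$

The claim follows from $\|Z\|_F\le C$. ∎
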